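\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\geB}{\succeq_{\mathrm{B}}}
\newcommand{\geC}{\succeq_{\mathrm{c}}}
\newcommand{\geL}{\succeq_{*}}
\newcommand{\fakeQED}{\hspace*{\fill}$\square$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

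\begin{document}
\title{Ranking Expert Opinions for Merton Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when one expert on the current drift is worth at least as much as
another to a power utility investor in every market driven by a hidden
finite-state Markov chain. For a single opinion and unconstrained trading, each
relative risk aversion $\alpha$ defines an order on experts. We prove that the
order for $\alpha$ implies the order for $\beta$, whatever the number of drift
values, if and only if $\min\{\alpha,1\}\leq\beta\leq\max\{\alpha,2\}$. All risk
aversions between one and two thus give the same order, namely the less noisy
order of information theory, and no risk aversion gives Blackwell's order. In
the model of Knochenhauer, Merkel and Zhang, where $\alpha<1$, positions are
bounded, and further opinions are sold at time-dependent fees, the order is
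exactly Blackwell's. It follows that higher quality in their sense is always
better if and only if the noise is self-decomposable. For non-Gaussian noise
$\cN$ with $\E[\exp(|\cN|^{1+\epsilon})]<\infty$ for some $\epsilon>0$, an
opinion of lower quality can be worth arbitrarily many times more than one of
higher quality.
\end{abstract}

\section{Introduction}\label{sec:intro}

The drift of a risky asset is hard to estimate from prices, and a large
literature therefore treats it as a hidden process; see
\cite{brendle,lakner,rieder,sass} among many others. An investor in such a
market has good reason to consult other sources. Noisy expert opinions on the
current drift were added to the problem in \cite{frey,gabih}, where they arrive
free of charge. Knochenhauer, Merkel and Zhang \cite{kmz} let the investor decide
which opinions to buy. In their model, an opinion on the drift $\mu_t$ is
\begin{equation}\label{eq:opinion}
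  Z = q\mu_t+(1-q)\cN,
\end{equation}
where the noise $\cN$ has an arbitrary continuous density and the fee increases
with the quality level $q$. The choice of $q$ is made by maximizing an expectation
of the value function, which is known only as the solution of a
quasi-variational inequality.

This article asks what can be said about such a choice without solving the
investment problem. We call one expert better than another if her opinion is worth
at least as much in every hidden Markov market, for every prior and every
horizon. Which experts are better in this sense? Do investors with different risk
aversions agree? And is an opinion of higher quality
in~\eqref{eq:opinion} actually better?

If drift and noise are Gaussian, experts are ranked by their variances and their
value can be computed; see \cite{gabih,pohlschmidt}. In general, Blackwell's
theorem \cite{blackwell} says that one expert is preferred in \emph{all} decision
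problems exactly when the other is a garbling of her. Smaller classes of problems
lead to less demanding orders, as in \cite{kim,lehmann,xia}. For logarithmic
utility in a complete market, the value of information is a mutual information
\cite{kelly,pikovsky}. This connects the log investor to the less noisy order of
K\"orner and Marton \cite{koerner}, which Makur and Polyanskiy \cite{makur}
characterized through the $\chi^2$-divergence. Cabrales, Gossner and Serrano
\cite{cabrales} also arrive at entropy, by fixing the prior and asking which
information purchases are rejected by a whole class of investors. For power
utility, the value of side information in betting is expressed through R\'enyi
information measures in \cite{bleuler,ducuara}, and orders based on such measures
are studied for binary symmetric-output channels in \cite{hirche}. To our
knowledge, the relation between the rankings made by different power utility
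investors has not been determined, and neither has the ranking that arises in the
model of \cite{kmz}.

We consider two models, both specified in Section~\ref{sec:model}. In the
frictionless model, trading is unconstrained and the opinion under comparison is
the only one the investor receives. Each relative risk aversion $\alpha>0$ then
defines an order $\succeq_\alpha$ on experts. In Section~\ref{sec:cones} we
describe this order by an explicit cone of convex functions.
Section~\ref{sec:frictionless} contains our first main result,
Theorem~\ref{th:main}. For experts on arbitrary finite sets of drift values,
\[
  \succeq_\alpha\text{ implies }\succeq_\beta
  \qquad\text{if and only if}\qquad
  \min\{\alpha,1\}\leq\beta\leq\max\{\alpha,2\}.
\]
The order is therefore constant for $\alpha\in[1,2]$, where it is the less noisy
order and can be checked by comparing conditional variances of forecasts. It
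becomes strictly more demanding as $\alpha$ leaves this interval in either
direction. The threshold $\alpha=2$ is already visible with three drift values.
Suppose that one expert reveals the drift half of the time and is otherwise
silent, while a second always rules out one wrong value at random. For
$\alpha\in[1,2]$ the first is weakly preferred in every market. For each
$\alpha>2$ there is a market in which the second is strictly preferred.

In Section~\ref{sec:costly} we turn to the costly model of \cite{kmz}, in which
$\alpha\in(0,1)$, positions are bounded, and fees may depend on time. Our second
main result, Theorem~\ref{th:costly}, shows that the dependence on $\alpha$
disappears and that the order is Blackwell's. The reason is that an investor who
can afford only one further opinion must decide when to buy it, and any finite
decision problem can be encoded in this choice. Classical results on location
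experiments \cite{lehmann,stone,torgersen72} then show that higher quality is
always better if and only if the noise is self-decomposable. For non-Gaussian
noise with light tails, for instance bounded noise, we show that the ratio of the
gains from a lower and a higher quality can be unbounded in both models.

Two ideas drive the proof of the first main result. The first is an identity
which writes the $\ell^{1/\alpha}$ quasi-norm, up to a linear term, as an average
of Shannon entropies over stable random weights. This average is finite for
$1<\alpha<2$. The second is a bound, independent of the number of drift values,
on the loss from confusing a random subset of these values. It separates the
orders beyond $\alpha=2$. We combine these with familiar tools: stable embeddings
of $L^p$ spaces \cite{bdk}, integral representations of operator convex functions
as used in \cite{makur,makurzheng}, the generalized Hlawka inequality
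\cite{djokovic}, and self-bounding functions \cite{blm}.

Two restrictions should be kept in mind. Our comparisons range over all
finite-state markets, so a prescribed market may rank more pairs of experts. We
also do not determine the order for the intermediate models in which there are
no fees, but positions are bounded or further free opinions arrive later.

\section{Formulation of the Comparison Problem}\label{sec:model}

A \emph{market} consists of a number of regimes $N$, a generator matrix
$Q\in\R^{N\times N}$, drifts $\mu^1,\dots,\mu^N\in\R$, a volatility $\sigma>0$,
and a horizon $T>0$. Different regimes may have the same drift. Let $Y$ be a
Markov chain on $\{1,\dots,N\}$ with generator $Q$ and initial law $p$, and let
$B$ be an independent Brownian motion. The interest rate is zero and the
cumulative return $R$ of the risky asset satisfies
\[
  \rd R_t=\mu_t\,\rd t+\sigma\,\rd B_t,\qquad \mu_t:=\mu^{Y_t},\qquad t\in[0,T].
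\]
The investor observes $R$ but not $Y$. Her utility function is
$U_\alpha(w):=w^{1-\alpha}/(1-\alpha)$ for $\alpha\in(0,\infty)\setminus\{1\}$,
and $U_1:=\log$.

In the \emph{frictionless model}, she chooses a real-valued process $\pi$ which is
progressively measurable for the filtration of $R$ and satisfies
$\int_0^T\pi_t^2\,\rd t<\infty$. Her wealth solves $\rd W_t=\pi_tW_t\,\rd R_t$
with $W_0=w>0$. We write $V_\alpha(w,p)$ for the supremum of
$\E[U_\alpha(W_T)]$.

The \emph{costly model} is that of \cite{kmz}. Here we fix $\alpha\in(0,1)$, a
compact interval $\Pi\ni0$ with non-empty interior, and a continuous probability
density $\phi$. A \emph{fee function} is a continuous map
$K:[0,T]\times[0,1)\to(0,\infty)$ which is bounded away from zero, is strictly
increasing in $q$, and tends to infinity uniformly in $t$ as $q\uparrow1$. The
investor chooses a $\Pi$-valued process $\pi$, purchase times
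$\tau_1\leq\tau_2\leq\dots$, and quality levels $q_1,q_2,\dots$. At time $\tau_k$
she pays $K(\tau_k,q_k)$ out of her wealth and observes
$q_k\mu_{\tau_k}+(1-q_k)\cN_k$, where the $\cN_k$ are independent of each other
and of $(Y,B)$ and have density $\phi$. Every decision is a measurable function of
the returns and opinions seen so far, and a purchase is executed only if it can
be paid for. We write $V_{\mathrm c}(w,p)$ for the supremum of
$\E[U_\alpha(W_T)]$.

In both models, the expected utility of a given rule is linear in the prior.
Hence $V_\alpha$ and $V_{\mathrm c}$ are convex in $p$.

\begin{definition}
Let $M\subset\R$ be a finite set with at least two elements. An expert on $M$ is
a family $A=(A_m)_{m\in M}$ of probability measures on a standard Borel space.
Conditionally on all other randomness, her opinion $Z$ has law $A_{\mu_0}$.
\end{definition}

Fix a market, a wealth level $w>0$, a prior $p$ carried by the regimes with drift
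in $M$, and, in the costly model, a fee function. With $V$ denoting either value
function and $p^Z$ the posterior of $Y_0$ given $Z$, the \emph{value} and the
\emph{gain} of the expert $A$ are
\[
  \cJ(A):=\E\bigl[V(w,p^Z)\bigr]
  \qquad\text{and}\qquad
  \cG(A):=\cJ(A)-V(w,p).
\]

\begin{definition}
Let $A,A'$ be experts on $M$. We write $A\succeq_\alpha A'$ if
$\cJ(A)\geq\cJ(A')$ for all such choices in the frictionless model with risk
aversion $\alpha$, and $A\geC A'$ if this holds for all such choices in the costly
model. We write $A\geB A'$ if there is a Markov kernel which maps $A_m$ to $A'_m$
for every $m\in M$.
\end{definition}

\begin{remark}
Since horizon, prior and wealth are arbitrary, a comparison at time zero covers
purchases at any date and at any common fee. In particular, the intervention
operator of \cite{kmz} maximizes over $q$ the value $\cJ$ of the
opinion~\eqref{eq:opinion}, evaluated at the wealth which remains after the fee.
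\end{remark}

\section{Transformation to Cones of Convex Functions}\label{sec:cones}

We first express the value of an expert as an integral, in the way introduced by
Blackwell. Let $\Delta$ be the unit simplex in $\R^M$, with vertices $e_m$.
Functions on $\Delta$ are always extended to $[0,\infty)^M$ by positive homogeneity
of degree one. Given an expert $A$, let $\lambda:=\sum_mA_m$ and let $\nu_A$ be
the image of $\lambda$ under the likelihood vector
$(\rd A_m/\rd\lambda)_{m\in M}\in\Delta$. Then $\int a_m\,\nu_A(\rd a)=1$ for all
$m$. Every measure $\nu$ on $\Delta$ with this property comes from an expert,
namely $A_m(\rd a):=a_m\nu(\rd a)$. By Bayes' rule,
\begin{equation}\label{eq:value}
  \cJ(A)=\int F\,\rd\nu_A,\qquad
  F(a):=c(a)\,V\Bigl(w,\Bigl(\frac{p^na_{\mu^n}}{c(a)}\Bigr)_{n}\Bigr),\qquad
  c(a):=\sum_np^na_{\mu^n}.
\end{equation}
Here terms with $p^n=0$ are read as zero, and $F(a):=0$ if $c(a)=0$. Blackwell's
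theorem \cite{blackwell} states that $A\geB A'$ if and only if
\begin{equation}\label{eq:test}
  \int F\,\rd\nu_A\geq\int F\,\rd\nu_{A'}
\end{equation}
for every $F$ which is a maximum of finitely many linear functions, and that
\eqref{eq:test} then holds for all bounded convex $F$. In particular, $\geB$
implies $\geC$ and every $\succeq_\alpha$.

By a \emph{cone} we mean a closed convex cone in $C(\Delta)$ which contains all
linear functions. We say that $A$ \emph{dominates $A'$ on} a cone $\cC$ if
\eqref{eq:test} holds for all $F\in\cC$.

\begin{lemma}\label{lem:duality}
Let $\cC$ be a cone and $F\in C(\Delta)$.
\begin{enumerate}[label=\roman*)]
\item If $F\notin\cC$, there are experts $A,A'$ such that $A$ dominates $A'$ on
$\cC$ but \eqref{eq:test} fails for $F$.
\item If $F=\int F_\theta\,\rho(\rd\theta)$ pointwise, where $\rho$ is a
$\sigma$-finite measure and the $F_\theta\in\cC$ are jointly measurable and either
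all non-negative or all non-positive, then $F\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F\notin\cC$, the Hahn--Banach theorem gives a signed measure
$\nu=\nu^+-\nu^-$ which is non-negative on $\cC$ and negative on $F$. It vanishes
on linear functions, so $\nu^+$ and $\nu^-$ have the same first moments. Scale
$\nu$ so that these are at most one. Adding the same masses at the vertices to
$\nu^+$ and $\nu^-$, we obtain measures of the form $\nu_A$ and $\nu_{A'}$. This
proves i), and ii) follows from i) and Tonelli's theorem.
\end{proof}

For $y\in[0,\infty)^k$ and $s>0$, put $|y|_s:=(\sum_jy_j^s)^{1/s}$, and let
\[
  H(y):=|y|_1\log|y|_1-\sum_jy_j\log y_j\geq0
\]
be the homogeneous extension of Shannon entropy. We define the convex functions
\[
  \Psi_\alpha(y):=\frac{|y|_{1/\alpha}}{1-\alpha}\quad\text{for }\alpha\neq1,
  \qquad \Psi_1(y):=-H(y).
\]
Let $\cC_\alpha$ be the smallest cone containing the \emph{generators}
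$a\mapsto\Psi_\alpha(Ga)$, where $G$ ranges over all $k\times M$ matrices with
strictly positive entries and $k$ is arbitrary. By continuity, $\cC_\alpha$ also
contains these functions when $G$ has non-negative entries.

For a non-negative random variable $f$, put similarly
\[
  \Phi_\alpha(f):=\frac{\|f\|_{1/\alpha}}{1-\alpha}\quad\text{for }\alpha\neq1,
  \qquad \Phi_1(f):=\E[f\log f]-\E[f]\log\E[f],
\]
where $\|f\|_s:=\E[f^s]^{1/s}$. If the random variables $f_m\geq0$ are simple,
then $\Phi_\alpha(\sum_ma_mf_m)$ is of the form $\Psi_\alpha(Ga)$ up to a linear
function. Approximation by simple functions therefore gives
\begin{equation}\label{eq:general}
  \Bigl(a\mapsto\Phi_\alpha\Bigl(\sum_ma_mf_m\Bigr)\Bigr)\in\cC_\alpha
\end{equation}
whenever $0\leq f_m\in L^{1/\alpha}$ if $\alpha\neq1$, and $0\leq f_m\in L^2$ if
$\alpha=1$.

We next recall the solution of the frictionless problem; see \cite{lakner}. Let
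$\P^0$ be the law of $\sigma B$ on $[0,T]$, and let $L^p$ be the density of the law
of $R$ with respect to $\P^0$ under the prior $p$. It is strictly positive, linear
in $p$, and has moments of all orders. In the filtration of $R$, the market is
complete with martingale measure $\P^0$. Maximizing $\E^0[L^pU_\alpha(W_T)]$
subject to $\E^0[W_T]\leq w$ gives a terminal wealth proportional to
$(L^p)^{1/\alpha}$. Hence
\begin{equation}\label{eq:merton}
  V_\alpha(w,p)=w^{1-\alpha}\Phi_\alpha(L^p)\quad\text{for }\alpha\neq1,
  \qquad V_1(w,p)=\log w+\Phi_1(L^p),
\end{equation}
with $\Phi_\alpha$ computed under $\P^0$.

\begin{lemma}\label{lem:long}
Let $\sigma=1$, $s:=1/\alpha$, let $b_1,\dots,b_k\in\R$ be distinct, and put
$L_j:=\exp(b_jR_T-b_j^2T/2)$. For $\alpha\neq1$,
\[
  \Phi_\alpha\Bigl(\sum_jy_j\frac{L_j}{\|L_j\|_s}\Bigr)\to\Psi_\alpha(y)
  \qquad\text{as }T\to\infty,
\]
uniformly for $y$ in bounded subsets of $[0,\infty)^k$. For $\alpha=1$, the same
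holds after subtracting $\sum_jy_j\Phi_1(L_j)$ from the left-hand side.
\end{lemma}

\begin{proof}
The function $(L_j/\|L_j\|_s)^s$ is the density of a Brownian motion with drift
$sb_j$. For small $\epsilon>0$ the events $\{|R_T/T-sb_j|<\epsilon\}$ are disjoint,
and restricting $L_j/\|L_j\|_s$ to the $j$-th event changes it by $o(1)$ in $L^s$.
This gives the claim for $\alpha\neq1$. For $\alpha=1$ we may assume $|y|_1=1$.
The left-hand side, after the subtraction, is then minus the mutual information
between $R_T$ and an index $j$ drawn from $y$. As $R_T/T$ identifies $j$ with
vanishing error probability, Fano's inequality shows that this mutual information
tends to $H(y)$.
\end{proof}

\begin{proposition}\label{prop:cone}
We have $A\succeq_\alpha A'$ if and only if $A$ dominates $A'$ on $\cC_\alpha$.
Consequently, $\succeq_\alpha$ implies $\succeq_\beta$ for experts on $M$ if and
only if $\cC_\beta\subset\cC_\alpha$.
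\end{proposition}

\begin{proof}
By \eqref{eq:general} and \eqref{eq:merton}, the function $F$ in \eqref{eq:value}
belongs to $\cC_\alpha$. Hence domination on $\cC_\alpha$ implies
$A\succeq_\alpha A'$.

Conversely, suppose that $A\succeq_\alpha A'$, and fix a strictly positive
$k\times M$ matrix $G$. With the notation of Lemma~\ref{lem:long}, choose $c>0$, a
probability vector $p$ on $M$, and a stochastic matrix $\kappa$ such that
$p^m\kappa_{mj}=cG_{jm}/\|L_j\|_s$. Consider a market with one initial regime of
drift $m$ for each $m\in M$, and with $k$ absorbing regimes of drifts
$b_1,\dots,b_k$. The chain jumps from $m$ to $j$ at rate $\kappa_{mj}/\delta$. As
$\delta\downarrow0$, the density of $R$ given the initial regime $m$ converges to
$\sum_j\kappa_{mj}L_j$. The convergence holds in $L^1(\P^0)$ by Girsanov's theorem
and Pinsker's inequality. It then holds in every $L^r(\P^0)$ with $r<\infty$,
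because the drifts are bounded. By \eqref{eq:value} and \eqref{eq:merton}, we
obtain \eqref{eq:test} for
\[
  F(a)=\Phi_\alpha\Bigl(\sum_j(Ga)_j\frac{L_j}{\|L_j\|_s}\Bigr).
\]
Sending $T\to\infty$ gives \eqref{eq:test} for $\Psi_\alpha(Ga)$, and hence on
$\cC_\alpha$. The last statement follows from Lemma~\ref{lem:duality}.
\end{proof}

\begin{remark}
Normalized to have total mass one, $G$ is the joint law of an auxiliary variable
and the drift. The integral of $\Psi_\alpha(Ga)$ against $\nu_A$ is a decreasing
function of Arimoto's conditional entropy \cite{arimoto} of order $1/\alpha$ of
that variable given the opinion, in line with the betting interpretations in
\cite{bleuler,ducuara}. The results of the next section can therefore also be read
as a classification of the corresponding orders on channels.
\end{remark}

\section{Ranking Experts in the Frictionless Model}\label{sec:frictionless}

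By Proposition~\ref{prop:cone}, it remains to decide which of the cones
$\cC_\alpha$ contain each other. We first identify the smallest one, then prove
the inclusions, and finally show that there are no others. The estimates needed
for the last step are proved in Appendix~\ref{app}.

\subsection{The Less Noisy Order}

Let $\cC_*$ be the smallest cone containing the functions
\[
  a\mapsto\frac{(v\cdot a)^2}{p\cdot a},\qquad v\in\R^M,\quad p\in(0,\infty)^M.
\]
We write $A\geL A'$ if $A$ dominates $A'$ on $\cC_*$. This is the $\chi^2$ form
\cite{makur} of the less noisy order \cite{koerner}. It can be restated in terms
of the means and variances of forecasts. We write $A_m[h]:=\int h\,\rd A_m$.

\begin{proposition}
We have $A\geL A'$ if and only if, for every bounded measurable function $h'$ of
the opinion of $A'$, there is a square-integrable function $h$ of the opinion of
$A$ with
\[
  A_m[h]=A'_m[h']\quad\text{and}\quad A_m[h^2]\leq A'_m[(h')^2],\qquad m\in M.
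\]
\end{proposition}

\begin{proof}
Pointwise maximization shows that
\[
  \int\frac{(v\cdot a)^2}{p\cdot a}\,\nu_A(\rd a)
  =\max_{h}\sum_m\bigl(2v_mA_m[h]-p_mA_m[h^2]\bigr),
\]
where $h$ ranges over $L^2(\sum_mA_m)$ and the maximizer is bounded. Hence the
condition is sufficient. For necessity, consider the set of all
$(x,y)\in\R^M\times\R^M$ such that some $h$ satisfies $x_m=A_m[h]$ and
$y_m\geq A_m[h^2]$ for all $m$. It is convex, and it is closed by weak compactness.
If the moments of some $h'$ lie outside this set, they are strictly separated from
it by a functional $2v\cdot x-p\cdot y$ with $p\geq0$. The separation persists if
all entries of $p$ are increased slightly, which contradicts $A\geL A'$.
\end{proof}

The identity $\cC_1=\cC_*$ in the next lemma is the characterization of
\cite{makur}. We include its short proof.

\begin{lemma}\label{lem:smallest}
We have $\cC_*\subset\cC_\alpha$ for every $\alpha>0$, and $\cC_1=\cC_*$.
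\end{lemma}

\begin{proof}
Let $\xi=\pm1$ with equal probabilities. Uniformly on $\Delta$, Taylor's formula
gives
\[
  \Phi_\alpha\bigl(p\cdot a+\epsilon\xi\,v\cdot a\bigr)
  =\Phi_\alpha(p\cdot a)+\frac{\epsilon^2}{2\alpha}\frac{(v\cdot a)^2}{p\cdot a}
  +O(\epsilon^4).
\]
The first term on the right is linear in $a$, so $\cC_*\subset\cC_\alpha$ by
\eqref{eq:general}. Next, for $x>0$,
\[
  x\log x=x-1+\int_0^\infty\frac{(x-1)^2}{x+u}\,\frac{u\,\rd u}{(1+u)^2},
\]
since both sides have second derivative $1/x$ and agree to first order at $x=1$.
Insert $x=y_j/|y|_1$ with $y=Ga$, multiply by $|y|_1$, and sum over $j$. This
writes $-H(Ga)$ as a linear function plus a mixture of the functions
$(y_j-|y|_1)^2/(y_j+u|y|_1)$, which belong to $\cC_*$. Now apply
Lemma~\ref{lem:duality}.
\end{proof}

A positive random variable $\xi$ is called \emph{$s$-stable}, for $s\in(0,1)$, if
$\E[e^{-u\xi}]=e^{-u^s}$ for $u\geq0$. Then $\E[\xi^r]<\infty$ for $0<r<s$, and
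for independent copies $\xi_j$,
\begin{equation}\label{eq:stable}
  \sum_j\xi_jy_j\overset{d}{=}\xi\,|y|_s,\qquad y\in[0,\infty)^k.
\end{equation}
The following identity is the source of the threshold $\alpha=2$.

\begin{lemma}\label{lem:entropy}
Let $1<\alpha<2$, and let $\xi_1,\dots,\xi_k$ be independent and
$(1/\alpha)$-stable. Then
\[
  \E\bigl[H(\xi_1y_1,\dots,\xi_ky_k)\bigr]
  =\alpha\Gamma(-\alpha)\bigl(|y|_{1/\alpha}-|y|_1\bigr),\qquad y\in[0,\infty)^k,
\]
where $\Gamma$ is the Gamma function and $\Gamma(-\alpha)>0$.
\end{lemma}

\begin{proof}
By scaling, $\int_0^\infty(e^{-ux}-1+ux\ind_{\{u\leq1\}})u^{-2}\,\rd u=x\log x+cx$
for a constant $c$. Therefore
\[
  H(x)=\int_0^\infty\Bigl[\sum_j\bigl(1-e^{-ux_j}\bigr)
  -\bigl(1-e^{-u\sum_jx_j}\bigr)\Bigr]\frac{\rd u}{u^2},
\]
and the integrand is non-negative. Let $s:=1/\alpha$. We put $x_j=\xi_jy_j$, take
expectations, and substitute $u=r^\alpha$ to obtain
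\[
  \E\bigl[H(\xi_1y_1,\dots,\xi_ky_k)\bigr]
  =\alpha\int_0^\infty\Bigl[\sum_j\bigl(1-e^{-ry_j^s}\bigr)
  -\bigl(1-e^{-r\sum_jy_j^s}\bigr)\Bigr]\frac{\rd r}{r^{1+\alpha}}.
\]
For $1<\alpha<2$ we have
$\int_0^\infty(e^{-rx}-1+rx)r^{-1-\alpha}\,\rd r=\Gamma(-\alpha)x^\alpha$. Apply
this with $x=\sum_jy_j^s$ and with each $x=y_j^s$. The terms $rx$ cancel, and the
claim follows.
\end{proof}

\begin{theorem}\label{th:lessnoisy}
The orders $\succeq_\alpha$ and $\geL$ coincide for $1\leq\alpha\leq2$. If $M$ has
two elements, they coincide for all $\alpha\geq1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cone} and Lemma~\ref{lem:smallest}, we have to show that
each generator $\Psi_\alpha(Ga)$ belongs to $\cC_*$, and we may assume $\alpha>1$.

Step 1. Let $1<\alpha<2$. By Lemma~\ref{lem:entropy}, the generator is, up to a
positive factor and a linear function, the expectation of
$-H(\mathrm{diag}(\xi)Ga)$. For each value of $\xi$, this is a non-positive element
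of $\cC_1=\cC_*$, so Lemma~\ref{lem:duality} applies. The case $\alpha=2$ follows
by letting $\alpha\uparrow2$, since $\cC_*$ is closed.

Step 2. Let $|M|=2$ and $s:=1/\alpha<1$. Write $f,g$ for the columns of $G$ and put
$\varphi(t):=(\sum_j(f_j+tg_j)^s)^{1/s}$. If $\arg t=\theta\in(0,\pi)$, then each
summand, and hence the sum, has argument in $(0,s\theta)$. Thus $\varphi$ is
positive on $(0,\infty)$ and extends holomorphically to a map of the upper
half-plane into itself. By \cite[Theorem 6.2]{ssv}, such a function has the form
\[
  \varphi(t)=c_0+c_1t+\int_{(0,\infty)}\frac{t}{t+u}\,\rho(\rd u)
\]
with a positive measure $\rho$. Consequently, $-|Ga|_s$ is a linear function plus a
mixture of the non-positive functions
\[
  -\frac{a_1a_2}{a_2+ua_1}=\frac{a_2^2}{u(a_2+ua_1)}-\frac{a_2}{u},
\]
which belong to $\cC_*$. We conclude again by Lemma~\ref{lem:duality}.
\end{proof}

\subsection{Monotonicity in the Risk Aversion}

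On either side of the interval $[1,2]$, the cones are nested.

\begin{proposition}\label{prop:nested}
If $\alpha<\beta<1$ or $1<\beta<\alpha$, then $\cC_\beta\subset\cC_\alpha$.
\end{proposition}

\begin{proof}
Let $y=Ga$. If $\alpha<\beta<1$, take independent $(\alpha/\beta)$-stable $\xi_j$.
By \eqref{eq:stable},
\[
  \E\bigl[\bigl|(\xi_j^\alpha y_j)_j\bigr|_{1/\alpha}\bigr]
  =\E\Bigl[\Bigl(\sum_j\xi_jy_j^{1/\alpha}\Bigr)^\alpha\Bigr]
  =\E[\xi_1^\alpha]\,|y|_{1/\beta}.
\]
The constant is finite because $\alpha<\alpha/\beta$. So $\Psi_\beta(Ga)$ is a
mixture of non-negative generators of $\cC_\alpha$, and Lemma~\ref{lem:duality}
applies. If $1<\beta<\alpha$, take independent $(1/\beta)$-stable $\xi_j$. They
belong to $L^{1/\alpha}$, and
$\|\sum_j\xi_jy_j\|_{1/\alpha}=\|\xi_1\|_{1/\alpha}|y|_{1/\beta}$. Hence
$\Psi_\beta(Ga)$ is a positive multiple of a function of the
form~\eqref{eq:general}.
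\end{proof}

\subsection{Separation of the Orders}

For $\alpha<1$, the cones can be told apart by the domain on which their elements
are holomorphic.

\begin{lemma}\label{lem:sector}
Let $|M|=2$, $\alpha\in(0,1)$, and $F\in\cC_\alpha$. Then $t\mapsto F(1,t)$ extends
holomorphically from $(0,\infty)$ to the sector $\{t\neq0:|\arg t|<\pi\alpha\}$.
\end{lemma}

For $\alpha>2$, two drift values do not suffice by Theorem~\ref{th:lessnoisy}. We
work instead with experts who report a set $D\subset M$ containing the true drift.
Let $c_D\geq0$ be numbers with $\sum_{D\ni m}c_D=1$ for each $m$, and suppose that
$D$ is reported with probability $c_D$ whenever the drift lies in $D$. For this
expert,
\begin{equation}\label{eq:sets}
  \int F\,\rd\nu_A=\sum_{m\in M}F(e_m)-\sum_Dc_DJ_F(D),\qquad
  J_F(D):=\sum_{m\in D}F(e_m)-F\Bigl(\sum_{m\in D}e_m\Bigr).
\end{equation}
Thus $J_F(D)$ is the loss from confusing the values in $D$. It is non-negative for
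convex $F$ and zero for linear $F$. We call a set function $J\geq0$
\emph{$\gamma$-self-bounding} if
\[
  \sum_{m\in D}\bigl(J(D)-J(D\setminus\{m\})\bigr)\leq\gamma J(D),\qquad D\subset M.
\]
The next lemma is a form of the generalized Hlawka inequality \cite{djokovic}.

\begin{lemma}\label{lem:hlawka}
Let $F(a)=(p\cdot a)\,\psi(v\cdot a/p\cdot a)$, where $p\in(0,\infty)^M$,
$v\in\R^M$, and $\psi$ is convex and twice continuously differentiable on a compact
interval containing all ratios $v_m/p_m$. Then $J_F$ is $2$-self-bounding.
\end{lemma}

From this we derive the key estimate. Let $D_t$ be the random subset of $M$ which
contains each element independently with probability $t$.

\begin{lemma}\label{lem:thinning}
Let $\alpha\neq1$ and $\gamma>\max\{\alpha,2\}$. There is a constant $c\in(0,1]$,
depending only on $\alpha$ and $\gamma$, such that for every $M$,
\[
  \E\bigl[J_F(D_t)\bigr]\geq c\,t^\gamma J_F(M),\qquad F\in\cC_\alpha,\quad t\in(0,1].
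\]
\end{lemma}

We can now prove the first main result.

\begin{theorem}\label{th:main}
Let $\alpha,\beta>0$. The implication
$A\succeq_\alpha A'\Rightarrow A\succeq_\beta A'$ holds for all finite
$M\subset\R$ and all experts $A,A'$ on $M$ if and only if
\[
  \min\{\alpha,1\}\leq\beta\leq\max\{\alpha,2\}.
\]
\end{theorem}

\begin{proof}
Step 1. Sufficiency. If $\beta\in[1,2]$, then $\cC_\beta=\cC_*\subset\cC_\alpha$ by
Theorem~\ref{th:lessnoisy} and Lemma~\ref{lem:smallest}. The cases
$\alpha<\beta<1$ and $2<\beta<\alpha$ are covered by
Proposition~\ref{prop:nested}.

Step 2. Necessity of the lower bound. Let $\beta<\min\{\alpha,1\}$ and $|M|=2$.
Choose $\alpha'$ with $\beta<\alpha'<\min\{\alpha,1\}$. Then
$\cC_\alpha\subset\cC_{\alpha'}$, by Proposition~\ref{prop:nested} if $\alpha<1$,
and by Theorem~\ref{th:lessnoisy} and Lemma~\ref{lem:smallest} if $\alpha\geq1$.
The function $F(a):=|a|_{1/\beta}$ belongs to $\cC_\beta$. The derivative of
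$F(1,t)$ is $t^{1/\beta-1}(1+t^{1/\beta})^{\beta-1}$, which becomes unbounded as
$t$ moves from $1$ to $e^{i\pi\beta}$ along the unit circle. This arc lies in the
sector $|\arg t|<\pi\alpha'$, so $F\notin\cC_{\alpha'}$ by Lemma~\ref{lem:sector}.
Hence $\cC_\beta\not\subset\cC_\alpha$.

Step 3. Necessity of the upper bound. Let $\beta>\max\{\alpha,2\}$. Since
$\cC_1=\cC_2$, we may assume $\alpha\neq1$. Choose $\gamma$ with
$\max\{\alpha,2\}<\gamma<\beta$, let $c$ be as in Lemma~\ref{lem:thinning}, and fix
$t\in(0,1)$ with $t^{\beta}<ct^{\gamma}$. Let $|M|=n$. The expert $A$ reports $M$
with probability $ct^{\gamma-1}$ and otherwise reveals the drift. The expert $A'$
reports the true drift together with each wrong value independently with
probability $t$, as an unordered set. Her weights are $c_D=\P[D_t=D]/t$ for
$D\neq\emptyset$. By \eqref{eq:sets},
\begin{equation}\label{eq:difference}
  \int F\,\rd\nu_A-\int F\,\rd\nu_{A'}
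  =\frac1t\Bigl(\E\bigl[J_F(D_t)\bigr]-ct^\gamma J_F(M)\Bigr).
\end{equation}
By Lemma~\ref{lem:thinning}, we have $A\succeq_\alpha A'$ for every $n$. Now take
$F(a):=-n^{-\beta}|a|_{1/\beta}$, which belongs to $\cC_\beta$. Then
$J_F(D)=(|D|/n)^\beta-|D|n^{-\beta}$. As $n\to\infty$, the law of large numbers
shows that \eqref{eq:difference} tends to $(t^\beta-ct^\gamma)/t<0$. So
$A\succeq_\beta A'$ fails for large $n$.
\end{proof}

\begin{corollary}
Let $M$ be given. Then $A\geB A'$ if and only if $A\succeq_\alpha A'$ for all
$\alpha>0$, but no single order $\succeq_\alpha$ coincides with $\geB$. If
$|M|\geq3$, then $\succeq_\alpha$ coincides with $\geL$ if and only if
$1\leq\alpha\leq2$.
\end{corollary}

\begin{proof}
As $\alpha\downarrow0$, the generator $\Psi_\alpha(Ga)$ tends to $\max_j(Ga)_j$. Up
to a linear function, every maximum of finitely many linear functions has this
form. The first claim thus follows from Blackwell's theorem.

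For the others, note that two experts on a subset of $M$ can be extended to $M$ by
letting both reveal the additional values. This changes none of the comparisons
between them. By Step 2 above, $\succeq_\alpha$ does not imply $\succeq_\beta$ for
$\beta<\min\{\alpha,1\}$, already for two drift values. Hence $\succeq_\alpha$
differs from $\geB$. Taking $\alpha=1$, we also see that $\succeq_\beta$ differs
from $\geL$ for $\beta<1$.

Finally, let $|M|=3$. Let $A$ reveal the drift or report $M$, each with probability
$1/2$, and let $A'$ rule out one of the two wrong values at random. By
\eqref{eq:sets}, inequality \eqref{eq:test} becomes
\[
  J_F(M)\leq\sum_{m\in M}J_F(M\setminus\{m\}).
\]
This holds on $\cC_*$ by Lemma~\ref{lem:hlawka}, so $A\geL A'$. For $\alpha>2$ and
$F(a)=-|a|_{1/\alpha}$, it reads $3^\alpha-3\leq3(2^\alpha-2)$. This is false,
because $(3^\alpha+3)/2^\alpha$ equals $3$ at $\alpha=2$ and is strictly increasing
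on $[2,\infty)$.
\end{proof}

\section{Costly Expert Opinions and the Role of Quality}\label{sec:costly}

Throughout this section, $\alpha\in(0,1)$, $\Pi$, and $\phi$ are the fixed data of
the costly model, unless the frictionless model is mentioned explicitly. There is
no analogue of formula \eqref{eq:merton} here. We instead construct markets whose
value functions can be computed in the limit.

\subsection{The Order Generated by the Costly Model}

Fix an integer $k\geq2$ and let $\sigma=1$. The first ingredient is a market in
which knowing the drift is very valuable. Choose $n$ with $n/k\geq6n^\alpha$ and
distinct numbers $b_1,\dots,b_n$ with $b_i/\alpha\in\Pi$. For a probability vector
$\rho$ on $\{1,\dots,n\}$, consider the market with horizon $T_0$ whose drift is
constant and equal to $b_i$ with probability $\rho_i$. Let $v(\rho)\geq1$ be the
supremum of $\E[W_{T_0}^{1-\alpha}]$ over $\Pi$-valued trading strategies, with
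$W_0=1$ and no opinions.

Let $L_i$ and $s$ be as in Lemma~\ref{lem:long}, with horizon $T_0$. By
\eqref{eq:merton} we have $v(\rho)\leq\|\sum_i\rho_iL_i\|_s$. Equality holds for
each unit vector $\rho=e_i$, since the Merton fraction $b_i/\alpha$ lies in $\Pi$.
Put $r_i:=c/\|L_i\|_s$, where $c>0$ makes $r$ a probability vector, and define
\[
  g(y):=\sum_{i=1}^nr_i\,v\bigl(ye_i+(1-y)r\bigr),\qquad y\in[0,1].
\]
This function is convex, and $g\geq g(0)$ by Jensen's inequality. It is therefore
non-decreasing. By Lemma~\ref{lem:long}, we can fix $T_0$ so large that
$g(0)=v(r)\leq2cn^\alpha$. Since utility is non-negative, we also have
$g(1/k)\geq\sum_ir_iv(e_i)/k=cn/k$. Hence
\begin{equation}\label{eq:worthwhile}
  g(1/k)\geq3g(0)>0.
\end{equation}

The second ingredient is a short initial period in which the drift runs through
$k$ candidates for its final value. Let $\kappa$ be a stochastic $M\times k$ matrix
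and $\delta\in(0,1)$. The chain starts in stage $0$, in a regime $m\in M$ with
drift $m$. On leaving it, the chain draws an index $I\in\{1,\dots,k\}$ from the
$m$-th row of $\kappa$ and, independently, $X_1,\dots,X_k$ from $r$. It then passes
through the stages $1,\dots,k+1$. In stage $j\in\{1,\dots,k\}$ the drift is
$b_{X_j}$, and in the absorbing stage $k+1$ it is $b_{X_I}$. For $j=0,\dots,k$,
stage $j$ lasts an independent exponential time with mean $\delta^{2(k-j)+1}$. With
the stage and $(I,X_1,\dots,X_k)$ recorded in the regime, this is a finite-state
Markov chain. We take the horizon $T:=T_0+2\delta^2$ and the fee function
\[
  K(t,q):=2+\frac{\delta q}{1-q}+\frac{(t-\delta^2)^+}{\delta^3},
\]
and we denote the resulting value function by $V^\delta_{\mathrm c}$. An investor
with wealth $3$ can essentially afford to inspect one candidate, and she picks the
one which is most likely to become the final drift.

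\begin{lemma}\label{lem:limit}
For every prior $p$ on the initial regimes $M$,
\[
  \lim_{\delta\downarrow0}V_{\mathrm c}^\delta(3,p)
  =U_\alpha(1)\,g\Bigl(\max_{j=1,\dots,k}y_j\Bigr),
  \qquad y_j:=\sum_{m\in M}p^m\kappa_{mj}.
\]
Moreover, $V_{\mathrm c}^\delta(3,p)$ is bounded uniformly in $\delta$ and $p$.
\end{lemma}

The proof is given in Appendix~\ref{app}. With this lemma, we obtain the second
main result.

\begin{theorem}\label{th:costly}
For every $\alpha\in(0,1)$, every compact interval $\Pi\ni0$ with non-empty
interior, and every continuous noise density $\phi$, we have $A\geC A'$ if and
only if $A\geB A'$.
\end{theorem}

\begin{proof}
We already know that $\geB$ implies $\geC$. Suppose that $A\geC A'$, and let
$\ell_1,\dots,\ell_k$ be linear functions on $\R^M$ with $k\geq2$. We have to prove
\eqref{eq:test} for $\max_j\ell_j$. After subtracting their average, we may assume
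that $\sum_j\ell_j=0$, so that $\max_j\ell_j\geq0$. For small $\epsilon>0$, the
matrix $\kappa_{mj}:=1/k+\epsilon\ell_j(e_m)$ is stochastic. We apply
\eqref{eq:value} to the markets above, with $w=3$ and the uniform prior on $M$. By
Lemma~\ref{lem:limit} and dominated convergence, \eqref{eq:test} holds for
\[
  F_\epsilon(a):=g\Bigl(\frac1k+\epsilon\max_j\ell_j(a)\Bigr),\qquad a\in\Delta.
\]
Constants are linear functions on $\Delta$, so it also holds for
$(F_\epsilon-g(1/k))/\epsilon$. As $\epsilon\downarrow0$, this converges uniformly
to $g'_+(1/k)\max_j\ell_j$. The right derivative $g'_+(1/k)$ is finite, and it is
strictly positive by convexity and \eqref{eq:worthwhile}. Blackwell's theorem now
gives $A\geB A'$.
\end{proof}

\subsection{On the Monotonicity in the Quality Level}

Let $A^q$ denote the expert whose opinion on the drift $m$ is $qm+(1-q)\cN$, where
$\cN$ has density $\phi$. For $q>0$, this opinion carries the same information as
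$m+\eta_q\cN$ with $\eta_q:=(1-q)/q$. Recall that $\cN$ is
\emph{self-decomposable} if, for each $c\in(0,1)$, it has the same law as
$c\cN+\xi_c$ for some $\xi_c$ independent of $\cN$. The Gaussian, Laplace,
logistic, and Student laws are examples \cite{steutel}.

\begin{corollary}
We have $A^q\geC A^{q'}$ for all $0\leq q'<q<1$ and all finite $M\subset\R$ if and
only if $\cN$ is self-decomposable.
\end{corollary}

\begin{proof}
We use the convolution criterion for location experiments; see
\cite{torgersen72}, and \cite{torgersen91} for the reduction to finite parameter
sets. For real random variables $\xi,\xi'$ with densities, it states that
$m+\xi$ dominates $m+\xi'$ in Blackwell's order on every finite $M\subset\R$ if and
only if $\xi'$ has the law of $\xi$ plus an independent random variable. The case
$q'=0$ is trivial, and for $0<q'<q<1$ the ratio $\eta_q/\eta_{q'}$ ranges over all
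of $(0,1)$. The claim thus follows from Theorem~\ref{th:costly}.
\end{proof}

For light-tailed noise, monotonicity fails by an arbitrarily large factor, and it
does so in both models.

\begin{theorem}
Suppose that $\cN$ is not Gaussian and that
$\E[\exp(|\cN|^{1+\epsilon})]<\infty$ for some $\epsilon>0$. Let $q\in(0,1)$. For
all but countably many $q'\in(0,q)$ and every $C>1$, there are a market, a wealth
level, a prior, and, in the costly model, a fee function such that
\[
  \cG(A^{q'})>C\,\cG(A^q).
\]
This holds in the costly model, and in the frictionless model for every
$\alpha>0$.
\end{theorem}

\begin{proof}
Step 1. By the tail condition, $\Lambda(z):=\E[e^{-z\cN}]$ is an entire function of
finite order. If it had no zeros, it would be the exponential of a polynomial by
Hadamard's theorem, and $\cN$ would be Gaussian by the theorem of Marcinkiewicz
\cite{lukacs}. Hence there is $z\in\mathbb C$ with $\Lambda(\eta_qz)=0$. For all but
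countably many $q'$ we have $\Lambda(\eta_{q'}z)\neq0$, and we fix such a $q'$.

Suppose that the claim fails for some $C$. Let $A'$ deliver the opinion of $A^{q'}$
with probability $1/C$ and be silent otherwise, so that $\cG(A')=\cG(A^{q'})/C$.
Then, on every finite $M$, we have $A^q\geC A'$ or $A^q\succeq_\alpha A'$,
depending on the model. In either case $A^q\geL A'$, by Theorem~\ref{th:costly} or
Lemma~\ref{lem:smallest}. Writing $\phi_\eta$ for the density of $\eta\cN$ and
\[
  \chi_\eta(v,p):=\int_\R\frac{|v*\phi_\eta|^2}{p*\phi_\eta}\,\rd x,
\]
with $0/0:=0$, we conclude that
\begin{equation}\label{eq:chi}
  \chi_{\eta_{q'}}(v,p)\leq C\chi_{\eta_q}(v,p)
\end{equation}
for all finitely supported measures $p\geq0$ and $v$ such that $|v|\leq cp$ for
some $c$. Here $v$ may be complex, as we can add the inequalities for its real and
imaginary parts.

Step 2. The inequality extends to compactly supported finite measures with
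$|v|\leq cp$. Indeed, moving both measures to a fine grid preserves this bound, the
convolutions converge in $L^1$, and $|x|^2/y$ is Lipschitz continuous on
$\{|x|\leq cy\}$. Now put $\theta:=\operatorname{Re}z$ and take
\[
  v(\rd m):=e^{zm}\ind_{[0,n]}(m)\,\rd m,\qquad
  p(\rd m):=e^{2\theta m}\ind_{[-l,l]}(m)\,\rd m,\qquad l\geq n.
\]
Then $v*\phi_\eta(x)=e^{zx}\E[e^{-\eta z\cN}\ind_{[0,n]}(x-\eta\cN)]$, and
$p*\phi_\eta(x)$ increases to $e^{2\theta x}\Lambda(2\eta\theta)$ as $l\to\infty$.
With an independent copy $\cN'$ of $\cN$, dominated convergence gives
\[
  \frac1n\lim_{l\to\infty}\chi_\eta(v,p)
  =\frac{\E\bigl[e^{-\eta z\cN-\eta\bar z\cN'}(1-\eta|\cN-\cN'|/n)^+\bigr]}
  {\Lambda(2\eta\theta)}
  \;\longrightarrow\;\frac{|\Lambda(\eta z)|^2}{\Lambda(2\eta\theta)}
  \qquad\text{as }n\to\infty.
\]
The limit is zero for $\eta=\eta_q$ and strictly positive for $\eta=\eta_{q'}$.
This contradicts \eqref{eq:chi}.
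\end{proof}

\appendix

\section{Proofs of the Auxiliary Estimates}\label{app}

\paragraph{Proof of Lemma~\ref{lem:sector}.}
Let $s:=1/\alpha>1$. Consider first a generator. Up to a positive factor, it gives
rise to $\varphi(t)=S(t)^{1/s}$, where $S(t):=\sum_j(f_j+tg_j)^s$ with $f_j,g_j>0$.
Differentiating twice, we find
\begin{equation}\label{eq:second}
  \varphi''(t)=\frac{s-1}{2}\,S(t)^{1/s-2}
  \sum_{i,j}(f_i+tg_i)^{s-2}(f_j+tg_j)^{s-2}(f_ig_j-f_jg_i)^2.
\end{equation}
Let $t$ range over a compact subset of the sector $|\arg t|<\pi/s$. All constants
below depend only on this set and on $s$. The ratio $|f_j+tg_j|/(f_j+g_j)$ is
bounded above and away from zero. The arguments of the terms of $S(t)$ lie between
$0$ and $s\arg t$, so
\[
  |S(t)|\geq\cos\bigl(\tfrac s2\arg t\bigr)\sum_j|f_j+tg_j|^s.
\]
Hence $|S(t)|/S(1)$ is bounded above and away from zero as well. In particular, $S$
has no zeros in the sector, and $\varphi$ extends holomorphically to it. Formula
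\eqref{eq:second} now gives $|\varphi''(t)|\leq C\varphi''(1)$. For real
$t\in[1/2,3/2]$, all its terms are non-negative, and it also gives
$\varphi''(t)\geq c\varphi''(1)$ with $c>0$. Therefore
\[
  |\varphi''(t)|\leq C'\bigl(\varphi(1/2)+\varphi(3/2)-2\varphi(1)\bigr).
\]
This estimate is preserved under positive linear combinations and under addition
of affine functions.

If $F\in\cC_\alpha$, then $F(1,\cdot)$ is a locally uniform limit on $(0,\infty)$ of
such combinations $\varphi_n$. The values $\varphi_n(1)$ are bounded, and so are
$\varphi_n'(1)$ by convexity. By the estimate, $(\varphi_n)$ is then locally bounded
on the sector. Montel's theorem yields the holomorphic extension.\fakeQED

\paragraph{Proof of Lemma~\ref{lem:hlawka}.}
On the given interval, $\psi(x)$ equals $\frac12\int|x-y|\psi''(y)\,\rd y$ plus an
affine function. It therefore suffices to treat $F(a)=|u\cdot a|$ with $u\in\R^M$.
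Fix $D$ and put $u_\pm:=\sum_{m\in D}u_m^\pm$, so that $J_F(D)=2\min\{u_+,u_-\}$. We
may assume that $u_-\leq u_+$ and $u_+>0$. Removing an element $m$ with $u_m\leq0$
lowers the minimum by $u_m^-$. Removing one with $u_m>0$ lowers it by
$(u_m-u_++u_-)^+\leq u_mu_-/u_+$. These reductions sum to at most $2u_-$, which
proves the claim.\fakeQED

\paragraph{Proof of Lemma~\ref{lem:thinning}.}
Step 1. If $\Theta$ is $\gamma$-self-bounding, then $h(t):=\E[\Theta(D_t)]$
satisfies
\[
  th'(t)=\E\Bigl[\sum_{m\in D_t}\bigl(\Theta(D_t)-\Theta(D_t\setminus\{m\})\bigr)\Bigr]
  \leq\gamma h(t).
\]
So $t^{-\gamma}h(t)$ is non-increasing, and $\E[\Theta(D_t)]\geq t^\gamma\Theta(M)$.
The asserted inequality is linear and continuous in $F$, so we may assume that
$F(a)=|1-\alpha|\Psi_\alpha(Ga)$ with $G$ strictly positive. It is then enough to
find a $\gamma$-self-bounding $\Theta$ with $J_F\leq\Theta\leq CJ_F$, where
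$C\geq1$ depends only on $\alpha$ and $\gamma$.

Let $s:=1/\alpha$ and let $f_m$ be the columns of $G$. For $D\neq\emptyset$, put
\[
  f_D:=\sum_{m\in D}f_m,\qquad p_m:=|f_m|_s,\qquad p(D):=\sum_{m\in D}p_m,\qquad
  \rho(D):=\frac{|f_D|_s}{p(D)}.
\]
By Minkowski's inequality and its reverse, $\rho\leq1$ if $s>1$ and $\rho\geq1$ if
$s<1$. In both cases $J_F(D)=p(D)|\rho(D)-1|$. We compare $F$ with
\[
  \tilde F(a):=\operatorname{sign}(s-1)\sum_j(p\cdot a)
  \Bigl(\frac{(Ga)_j}{p\cdot a}\Bigr)^s,
  \qquad\text{for which}\qquad
  J_{\tilde F}(D)=p(D)\bigl|\rho(D)^s-1\bigr|.
\]
By Lemma~\ref{lem:hlawka}, the function $J_{\tilde F}$ is $2$-self-bounding.

Step 2. Let $\alpha<1$. Since $1-\rho\leq1-\rho^s\leq s(1-\rho)$ on $[0,1]$, we can
take $\Theta:=J_{\tilde F}$ and $C:=s$.

Step 3. Let $\alpha>1$ and $\rho_0:=\gamma/(\gamma-\alpha)$. Choose $C\geq1$ such
that $\rho-1\leq C(\rho^s-1)$ on $[1,\rho_0]$, and put
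$\Theta:=\max\{J_F,CJ_{\tilde F}\}$. As $J_{\tilde F}\leq J_F$, we have
$J_F\leq\Theta\leq CJ_F$. Fix $D\neq\emptyset$. If $\Theta(D)=CJ_{\tilde F}(D)$,
the self-bounding inequality for $\Theta$ at $D$ follows from that for
$J_{\tilde F}$, because $\Theta\geq CJ_{\tilde F}$ on all subsets.

Otherwise, $\Theta(D)=J_F(D)$ and $\rho(D)>\rho_0$. The numbers
$x_m:=\sum_jf_{m,j}f_{D,j}^{s-1}/|f_D|_s^s$, for $m\in D$, sum to one. Since $s<1$,
\[
  |f_D-f_m|_s^s\geq\sum_j(f_{D,j}-f_{m,j})f_{D,j}^{s-1}=(1-x_m)|f_D|_s^s.
\]
By Bernoulli's inequality, $|f_D-f_m|_s\geq(1-\alpha x_m)|f_D|_s$. Using
$\Theta\geq J_F$ on all subsets, we arrive at
\[
  \sum_{m\in D}\bigl(\Theta(D)-\Theta(D\setminus\{m\})\bigr)
  \leq\sum_{m\in D}\bigl(|f_D|_s-|f_D-f_m|_s\bigr)
  \leq\alpha\,p(D)\rho(D)\leq\gamma\,p(D)\bigl(\rho(D)-1\bigr).
\]
The last inequality holds because $\rho(D)>\rho_0$, and the right-hand side is
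$\gamma\Theta(D)$.\fakeQED

\paragraph{Proof of Lemma~\ref{lem:limit}.}
Step 1. An auxiliary model. The drifts, the horizon, and $\Pi$ are bounded
independently of $\delta$, and fees only lower wealth. Hence
\begin{equation}\label{eq:moment}
  \E\Bigl[\sup_{t\leq T}W_t^2\Bigr]\leq C
\end{equation}
for all $\delta$, priors, and strategies. This proves the uniform bound. It also
shows that events of probability $o(1)$ contribute $o(1)$ to expected utility. Here
and below, $o(1)$ refers to $\delta\downarrow0$ and is uniform over strategies.

We may regard $I$ and $X=(X_1,\dots,X_k)$ as drawn at time zero. The stage process
is independent of $(Y_0,I,X)$. Moreover, $X$ is independent of $(Y_0,I)$, and
$\P[I=j]=y_j$. Consider the auxiliary model in which chain and opinions are as
before, but $R$ has drift $0$ on $[0,2\delta^2]$ and drift $b_{X_I}$ afterwards.
The drifts of $R$ in the two models are bounded, and they differ on a set of times
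of expected length $O(\delta)$. By Girsanov's theorem and Pinsker's inequality, the
two joint laws of the hidden variables, the noise, and $R$ are equivalent and at
total variation distance $o(1)$. The bound \eqref{eq:moment} holds in both models.
Their values therefore differ by $o(1)$, and we work in the auxiliary model from
now on.

Step 2. The lower bound. Fix $j\in\{1,\dots,k\}$. At time
$t_j:=\delta^{2(k-j)+2}\leq\delta^2$, the chain is in stage $j$ with probability
$1-o(1)$. Let the investor buy one opinion of quality $1-\sqrt\delta$ at this time,
for a fee of at most $2+\sqrt\delta$. The index $i$ for which $b_i$ is closest to
the opinion equals $X_j$ with probability $1-o(1)$. Given $X_j=i$, the law of $X_I$
is $y_je_i+(1-y_j)r$. She does not trade before time $2\delta^2$, and afterwards
she follows a nearly optimal strategy for $v(y_je_i+(1-y_j)r)$. This gives
\[
  \liminf_{\delta\downarrow0}V^\delta_{\mathrm c}(3,p)\geq U_\alpha(1)g(y_j).
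\]

Step 3. The upper bound. Consider any strategy. By \eqref{eq:moment} and Doob's
inequality, the maximal absolute trading gain $\zeta$ on $[0,2\delta^2]$ is $o(1)$
in $L^2$. Two purchases in this interval require $3+\zeta\geq4$, and a later
purchase requires wealth of at least $1/\delta$. Both events have probability
$o(1)$. By stopping all activity just before such a purchase, we may thus assume,
at a cost of $o(1)$, that there is at most one purchase and that it takes place in
$[0,2\delta^2]$. Then $W_{2\delta^2}\leq1+\zeta$ if a purchase is made, and
$W_{2\delta^2}\leq3+\zeta$ in any case.

Let $\cH$ be generated by the stage process, the noise variables, and $R$ on
$[0,2\delta^2]$. This $\sigma$-field is independent of $(Y_0,I,X)$. It determines
whether a purchase is made, as well as its time, its quality, and the stage $j$ at
that time. Let $\cH'$ be generated by $\cH$ and the exact drift of the chain at the
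time of purchase. It contains everything the investor knows at time $2\delta^2$.
The later increments of $B$ are independent of $\cH'$ and $X_I$, so
\[
  \E\bigl[U_\alpha(W_T)\,\big|\,\cH'\bigr]\leq U_\alpha(W_{2\delta^2})\,v(\rho),
\]
where $\rho$ is the conditional law of $X_I$ given $\cH'$. If there is no purchase
or $j=0$, then $\rho=r$. If $1\leq j\leq k$, then $\rho=y_je_{X_j}+(1-y_j)r$, and
$X_j$ has law $r$ given $\cH$. The case $j=k+1$ has probability $o(1)$, since stage
$k$ has mean duration $\delta$. As $v$ is bounded, taking expectations yields
\[
  \limsup_{\delta\downarrow0}V^\delta_{\mathrm c}(3,p)
  \leq\max\Bigl\{U_\alpha(3)g(0),\;U_\alpha(1)\max_jg(y_j)\Bigr\}.
\]
Finally, $g$ is non-decreasing and $\max_jy_j\geq1/k$. By \eqref{eq:worthwhile},
the right-hand side equals $U_\alpha(1)g(\max_jy_j)$.\fakeQED

\end{document}
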